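# How Tight Is the Nuclear Norm in Gaussian Conditional Random Fields with Latent Variables? A Sharp Factor of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Frot, Jostins and McVean represent the latent variables of a Gaussian conditional random field by a rectangular matrix whose top block is symmetric and positive semidefinite. They penalise its nuclear norm in place of its rank. We ask whether the nuclear norm is the convex envelope of the rank on the spectral unit ball of such matrices, as it is for unstructured ones. With at least one input and two outputs, it is not. We prove that the envelope never exceeds twice the nuclear norm and that the constant two is optimal. The ratio tends to one with the spectral norm, uniformly in the dimensions. When certain eigenvalues are distinct, the two functions agree exactly if a vector of weights lies in the stable set polytope of a graph on the latent variables. Every graph arises as the numbers of inputs and outputs grow. As a result, the envelope is NP-hard to compute and has no semidefinite representation of polynomial size.

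## 1 Introduction

Estimators for models with hidden variables often count those variables by the rank of a matrix, then replace the rank by the nuclear norm. The standard argument for this step is a theorem of Fazel (2002): on the unit ball of the spectral norm, no convex function lies between the two. The same holds for positive semidefinite matrices, which is the case needed by the latent variable graphical model of Chandrasekaran, Parrilo and Willsky (2012).

Conditioning changes the matrix. In genetics, for instance, a hidden trait may both correlate several metabolites and transmit the effect of genetic variants to them. Frot, Jostins and McVean (2015) capture the two roles at once by stacking a positive semidefinite block on top of an unconstrained one. Each block, taken alone, falls under Fazel's theorem. The stacked matrix does not, because averages of low-rank matrices must now respect a symmetry that involves only some of the rows.

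Here we compare the stacked nuclear norm with the best possible convex substitute for the rank. We first determine, outside a degenerate case, where the two coincide. We then show that they differ by at most a factor of two, and that this factor cannot be lowered. Finally, we show that the exact envelope is intractable. The penalty of Frot et al. is therefore a dimension-free approximation to a function that cannot itself be computed in polynomial time unless P = NP. All proofs are in Section 5 or in the supplementary materials that follow the discussion.

## 2 Problem Statement

### 2.1 Setup

There are $p$ outputs $X$, $m$ inputs $Z$ and $h$ hidden variables $H$. Marginalising $H$ subtracts from the sparse parameter $S$ of the field the matrix

$$L=\begin{pmatrix}L_X\\ L_{ZX}\end{pmatrix}=\begin{pmatrix}M_{XH}\\ M_{ZH}\end{pmatrix}M_H^{-1}M_{XH}^T\in\mathbb R^{(p+m)\times p},\qquad M_H\succ0. \tag{2.1}$$

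The estimator of Frot et al. minimises the negative conditional log-likelihood plus $\lambda(\gamma\|S\|_1+\|L\|_*)$, with $L$ restricted to the cone

$$\mathcal C=\{L: L_X=L_X^T\succeq0\}.$$

The matrices (2.1) are the elements of $\mathcal C$ with $\operatorname{rank}L=\operatorname{rank}L_X\le h$. Their closure is $\{L\in\mathcal C:\operatorname{rank}L\le h\}$, as one sees by adding to $L_X$ a small multiple of the projector onto the row space of $L$. Up to closure, then, the rank counts the latent variables.

We write $\|\cdot\|_2$ for the spectral norm, $|\cdot|$ for the Euclidean norm and $\langle A,B\rangle=\operatorname{Tr}(A^TB)$. The top and bottom blocks of any $(p+m)\times p$ matrix carry the subscripts $X$ and $ZX$.

### 2.2 Goal

Let $\mathcal B=\{L\in\mathcal C:\|L\|_2\le1\}$. The *convex envelope* of the rank is the largest convex function below it on $\mathcal B$:

$$\rho(L)=\min\Big\{\sum_js_j\operatorname{rank}L_j:\ L=\sum_js_jL_j,\ L_j\in\mathcal B,\ s_j\ge0,\ \sum_js_j=1\Big\}.$$

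The minimum is attained, by Carathéodory's theorem, compactness and lower semicontinuity of the rank. On a ball of radius $\tau$ the envelope is $\rho(L/\tau)$, so the radius one loses no generality.

The nuclear norm is convex and at most the rank on $\mathcal B$, so $\|L\|_*\le\rho(L)$. This leaves three questions:

- *exactness*: for which $L$ does equality hold?
- *loss*: how large can $\rho(L)/\|L\|_*$ be?
- *tractability*: could $\rho$ be used as a penalty instead?

### 2.3 Previous Work

**One block only.** If $m=0$, or if the constraint on $L_X$ is removed, the envelope is the nuclear norm (Fazel, 2002). One writes $L$ as an average of partial isometries by thresholding its singular values. For $L\in\mathcal C$ with $m\ge1$, these partial isometries generally leave $\mathcal C$.

**Low rank under further constraints.** Li and Xie (2023) bound the rank of solutions to convexified low-rank problems with $d$ linear constraints. Their bounds allow an excess rank of order $\sqrt d$. Symmetry of $L_X$ amounts to $d=p(p-1)/2$ constraints, so this excess is of order $p$. Chao and Vandenberghe (2017) obtain exact semidefinite descriptions of gauges generated by structured *rank-one* matrices. Best Frobenius approximation in $\mathcal C$ at a fixed rank leads to a Grassmann problem of the kind studied by Ayral et al. (2026), whose convexification is exact under a spectral gap condition. I know of no earlier description of $\rho$, or sharp comparison of it with the nuclear norm.

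**Tools.** An element of $\mathcal B$ is a positive symmetric contraction defined on a subspace, which is the setting of Krein's (1947) extension theory. Our main lemma adapts his minimal positive extension (see also Anderson and Trapp, 1975). The use of orthogonality to encode a graph is due to Lovász (1979). We also use theorems of Marcus, Spielman and Srivastava (2015) and of Lee, Raghavendra and Steurer (2015), stated where they are needed.

### 2.4 Suggested Decomposition

In place of the singular value decomposition we use one whose terms remain in $\mathcal C$. It is a simultaneous diagonalisation, in the spirit of Chao and Vandenberghe, and I do not claim it as new.

Let $L\in\mathcal C$ have rank $h\ge1$ and row space $\mathcal U$. Write $L=QT$, where $T=(L^TL)^{1/2}$ and $Q$ is isometric on $\mathcal U$ and zero on $\mathcal U^\perp$.

**Lemma 1.** *There are unit vectors $u_1,\dots,u_h$ forming a basis of $\mathcal U$, numbers $\theta_i\in[0,1]$ and weights $w_i>0$ such that $Q_Xu_i=\theta_iu_i$ and $T=\sum_iw_iu_iu_i^T$. With $b_i=Q_{ZX}u_i$,*

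$$L=\sum_{i=1}^hw_i\begin{pmatrix}\theta_iu_i\\ b_i\end{pmatrix}u_i^T,\qquad \theta_i^2+|b_i|^2=1,\qquad \sum_iw_i=\|L\|_*. \tag{2.2}$$

Each term can be read as one latent variable, which loads on the outputs along $u_i$ and on the inputs along $b_i$. It is a pure confounder if $\theta_i=1$ and a pure mediator if $\theta_i=0$.

The $u_i$ need not be orthogonal. Since $Q$ is isometric on $\mathcal U$,

$$(1-\theta_i\theta_j)\langle u_i,u_j\rangle=\langle b_i,b_j\rangle. \tag{2.3}$$

When the $\theta_i$ are distinct, define a graph $\mathcal G(L)$ on $\{1,\dots,h\}$ by joining $i\neq j$ if $\langle u_i,u_j\rangle\ne0$. By (2.3), two latent variables are adjacent exactly when their input loadings are not orthogonal.

## 3 Theoretical Analysis

### 3.1 Exactness

A set of vertices is *stable* if it contains no edge. The stable set polytope $\operatorname{STAB}(\mathcal G)$ is the convex hull of the indicator vectors of stable sets, the empty set included.

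**Theorem 1 (Exactness).** *Let $L\in\mathcal B$ be non-zero.*

*(a) If $\|L\|_*\le1$, then $\rho(L)=\|L\|_*$.*

*(b) If the $\theta_i$ are distinct, then*
$$\rho(L)=\|L\|_*\iff w\in\operatorname{STAB}(\mathcal G(L)).$$

*(c) Let $m\ge1$ and fix a non-zero subspace $\mathcal U\subseteq\mathbb R^p$. For Lebesgue-almost every $L\in\mathcal B$ vanishing on $\mathcal U^\perp$, equality holds only if $\|L\|_*\le1$.*

Without inputs, equality holds on the whole spectral ball. A single input shrinks the region of equality to the nuclear ball, up to a null set.

### 3.2 Size of the Gap

The following is our main result.

**Theorem 2 (Sharp Factor of Two).**

*(a) Every $L\in\mathcal B$ is a convex combination of at most $p+1$ elements of $\mathcal B$ whose mean rank is at most $2\|L\|_*$. Hence*
$$\|L\|_*\le\rho(L)\le2\|L\|_*.$$

*(b) For all $p\ge2$ and $m\ge1$, the constant $2$ cannot be lowered.*

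*(c) If $\|L\|_2=t<1$, then also $\rho(L)\le(1-\sqrt t)^{-2}\|L\|_*$.*

Two comments are in order. First, the bounds involve neither $p$, $m$ nor the rank, and they require no incoherence or genericity.

Second, the constant has a concrete origin. Suppose $L$ preserves lengths on an $r$-dimensional subspace $V$. Every matrix in a decomposition of $L$ must then agree with $L$ on $V$, and symmetry forces its row space to contain both $V$ and $L_XV$. These can span $2r$ dimensions while $\|L\|_*$ is arbitrarily close to $r$. Part (a) says that nothing worse can happen.

## 4 Optimisation

### 4.1 Rounding the Nuclear Norm Relaxation

The proof of Theorem 2(a) is constructive. Each of its steps uses an eigenspace, a Schur complement and a line search.

For example, let $v$ be the maximum of $\langle F,L\rangle-2\lambda\|L\|_*$ over $\mathcal B$, for given $F$ and $\lambda\ge0$. This is a semidefinite program. Decomposing a maximiser yields at most $p+1$ matrices, one of which satisfies $\langle F,L_j\rangle-\lambda\operatorname{rank}L_j\ge v$.

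### 4.2 Recasting the Envelope as a Semi-Definite Program

The nuclear norm has a small semidefinite representation, which Frot et al. use to fit their model. The envelope does not.

**Theorem 3 (Intractability).**

*(a) For every graph $\mathcal G$ on $N$ vertices, $\operatorname{STAB}(\mathcal G)$ is affinely isomorphic to a face of the epigraph of $\rho$ with $p=m=N$.*

*(b) There is $c>0$ such that, for $p=m$ large, the epigraph of $\rho$ is not a linear image of any spectrahedron of order less than $2^{p^c}$.*

*(c) Given $p$, $m$ and a rational $L\in\mathcal B$ with $\|L\|_2\le1/2$, it is NP-hard to distinguish $\rho(L)=\|L\|_*$ from $\rho(L)\ge\|L\|_*+10^{-4}p^{-5}$.*

Part (b) does not rely on any complexity assumption.

## 5 Examples

### 5.1 Two Outputs and One Input

For $0<\varepsilon\le1/4$ and $b=(3/4-\varepsilon^2)^{1/2}$, let

$$L=\begin{pmatrix}1/2&\varepsilon\\ \varepsilon&\varepsilon\\ b&-\varepsilon(1/2+\varepsilon)/b\end{pmatrix}.$$

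The top block is positive definite. The columns are orthogonal, of lengths $1$ and at most $2\varepsilon$. Thus $L\in\mathcal B$ and $\|L\|_*\le1+2\varepsilon$.

Suppose $L=\sum_js_jL_j$ is a convex combination with $s_j>0$ and $L_j\in\mathcal B$. Strict convexity of the Euclidean ball gives $L_je_1=Le_1$. Since $L_j$ is a contraction, $L_j^TL_je_1=e_1$, so $e_1$ lies in its row space. By symmetry of its top block, so does $(1/2,\varepsilon)^T$. Every $L_j$ therefore has rank at least two, and

$$\rho(L)/\|L\|_*\ge2/(1+2\varepsilon).$$

The argument is unchanged if $L$ is padded with zeros. This proves Theorem 2(b).

### 5.2 Five Latent Variables

Apply the construction of Supplement D to a graph on five vertices, with all weights equal to $1/2$. The resulting matrix lies in $\mathcal B$ and has nuclear norm $5/2$. For a path, the weights are the average of two stable sets, so $\rho=5/2$. For a cycle, stable sets have at most two vertices, so $\rho>5/2$.

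## 6 Discussion

Stacking the two effects of the latent variables makes the exact convex envelope of the rank as hard as the stable set problem. The nuclear norm avoids this difficulty at a cost of at most two. On a ball of radius $\tau$, the ideal penalty $\lambda(\gamma\|S\|_1+\tau\rho(L/\tau))$ lies between the penalties of Frot et al. with parameters $(\lambda,\gamma)$ and $(2\lambda,\gamma/2)$.

These results concern the penalty on a spectral ball. They do not show that $\rho$ would give a statistically better estimator. They also leave open whether some tractable function approximates $\rho$ within a constant smaller than two, and whether the rate in Theorem 2(c) is optimal.

## Supplementary Materials

### A. Proof of Lemma 1

The space $\mathcal U$ contains the range of $L_X$, and $T$ is invertible on it. Working on $\mathcal U$, let $o_1,\dots,o_h$ be an orthonormal eigenbasis of

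$$A=T^{-1/2}L_XT^{-1/2},$$

with eigenvalues $\theta_i\ge0$. Write $T^{1/2}o_i=\sqrt{w_i}\,u_i$ with $|u_i|=1$. Then $T=\sum_iw_iu_iu_i^T$ and $\sum_iw_i=\operatorname{Tr}T=\|L\|_*$.

From $Q_XT^{1/2}=L_XT^{-1/2}=T^{1/2}A$ we get $Q_Xu_i=\theta_iu_i$. Finally $|Qu_i|=1$, which gives $\theta_i^2+|b_i|^2=1$. ∎

### B. Proof of Theorem 1

Part (a) follows from (2.2), by giving the zero matrix the remaining weight $1-\sum_iw_i$.

For the rest, take linearly independent unit vectors $u_1,\dots,u_h$ spanning $\mathcal U$ and distinct numbers $\theta_i\ge0$. Let $Q$ be isometric on $\mathcal U$ and zero on $\mathcal U^\perp$, with $Q_Xu_i=\theta_iu_i$. Let $\mathcal G$ be the non-orthogonality graph of the $u_i$, and put

$$L(w)=Q\sum_iw_iu_iu_i^T.$$

This linear map is injective. For $w\ge0$ we have $L(w)\in\mathcal C$, and its singular values are the eigenvalues of $\sum_iw_iu_iu_i^T$. In particular $\|L(w)\|_*=\langle Q,L(w)\rangle=\sum_iw_i$.

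**Lemma 2.** *For $L\in\mathcal B$, $\rho(L)\ge\langle Q,L\rangle$. The set where equality holds is $\{L(w):w\in\operatorname{STAB}(\mathcal G)\}$.*

*Proof.* Let $G\in\mathcal B$ have rank $k$. Its row space contains the range of the symmetric matrix $G_X$, so it has an orthonormal basis $v_1,\dots,v_k$ with $G_Xv_j=a_jv_j$. Then

$$k-\langle Q,G\rangle=\sum_j\big(1-\langle Qv_j,Gv_j\rangle\big), \tag{B.1}$$

and every term is non-negative.

If the sum vanishes, then $Qv_j=Gv_j$ is a unit vector for each $j$. Hence $v_j\in\mathcal U$ and $Q_Xv_j=a_jv_j$. As the $\theta_i$ are distinct, each $v_j$ equals some $\pm u_i$. The $v_j$ are orthogonal, so these indices form a stable set $\mathcal I$, and $G=L(\mathbf 1_{\mathcal I})$.

Conversely, for stable $\mathcal I$ the matrix $L(\mathbf 1_{\mathcal I})$ lies in $\mathcal B$ and makes (B.1) vanish. Averaging (B.1) over a decomposition of $L$ proves both claims. ∎

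Applying Lemma 2 to the polar factor of $L$ proves (b).

We next record how to build such data. Let $D=\operatorname{diag}(\theta)$, and let $K\succ0$ have unit diagonal, with $K-DKD\succeq0$. Choose vectors $u_i$ with Gram matrix $K$ and vectors $b_i$ with Gram matrix $K-DKD$. Then

$$Qu_i=\begin{pmatrix}\theta_iu_i\\ b_i\end{pmatrix} \tag{B.2}$$

defines an isometry on the span of the $u_i$.

For (c), let $h=\dim\mathcal U$. If $h=1$, then $\|L\|_*\le1$ and there is nothing to prove. Otherwise, discard a null set and work in the open convex set where $L_X\succ0$ on $\mathcal U$. There $T$ and $A$ are real-analytic in $L$. Put

$$P_i=\prod_{k\ne i}(A-\theta_kI)=\Big(\prod_{k\ne i}(\theta_i-\theta_k)\Big)o_io_i^T,\qquad \Phi=\prod_{i\ne j}\operatorname{Tr}(P_iTP_jT).$$

The expression $\Phi$ is symmetric in the $\theta_i$. It is therefore a polynomial in the entries of $A$ and $T$, hence analytic in $L$. It is non-zero exactly when the $\theta_i$ are distinct and $\mathcal G(L)$ is complete.

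To see that $\Phi\not\equiv0$, use (B.2) with distinct $\theta_i\in(0,1)$ and

$$K_{ij}=\frac{\sqrt{(1-\theta_i^2)(1-\theta_j^2)}}{1-\theta_i\theta_j}.$$

Expanding the denominator as a geometric series and using Vandermonde's determinant shows that $K\succ0$. The matrix $K-DKD$ has rank one, so one input suffices. No entry of $K$ vanishes, so $\Phi(L(w))\ne0$ for $w>0$.

Thus $\Phi\ne0$ almost everywhere. The stable set polytope of a complete graph is $\{w\ge0:\sum_iw_i\le1\}$, and (b) concludes the proof. ∎

### C. Proof of Theorem 2

Identify $\mathbb R^p$ with the subspace $\mathcal X=\mathbb R^p\times\{0\}$ of $\mathbb R^{p+m}$. A map $L:\mathcal X\to\mathbb R^{p+m}$ lies in $\mathcal C$ exactly when $\langle Lx,x'\rangle=\langle x,Lx'\rangle$ and $\langle Lx,x\rangle\ge0$ for all $x,x'\in\mathcal X$. For $L\in\mathcal B$ define

$$V(L)=\ker(I-L^TL),\qquad \mathcal F(L)=\{G\in\mathcal B:G=L\text{ on }V(L)\}.$$

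We will repeatedly subtract from $L$ a low-rank element of $\mathcal F(L)$. Property (iii) below allows a single test matrix to account for the ranks of all the pieces.

**Lemma 3.** *Let $L\in\mathcal B$ and $r=\dim V(L)$. There is $L^\circ\in\mathcal F(L)$ such that*

*(i) $L-L^\circ\in\mathcal C$;*

*(ii) $\operatorname{rank}L^\circ\le2r$;*

*(iii) $\langle G,L^\circ\rangle\ge r$ for every $G\in\mathcal F(L)$.*

*Proof.* Write $V=V(L)$ and $\mathcal E=V+LV$. Let $O$ be the orthogonal projector onto $\mathcal E^\perp$, and let $\mathcal X'=O\mathcal X$.

*Step 1: the part common to all of $\mathcal F(L)$.* For $v,v'\in V$, symmetry and isometry give $|v+Lv'|=|Lv+v'|$. Hence

$$R(v+Lv')=Lv+v'$$

defines an orthogonal involution of $\mathcal E$, which is therefore symmetric. Extend $R$ by zero on $\mathcal E^\perp$.

Let $G\in\mathcal F(L)$, $x\in\mathcal X$ and $v\in V$. Symmetry gives the first identity below. The second holds because $G$ is a contraction with $|Gv|=|v|$, so that $G^TGv=v$:

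$$\langle Gx,v\rangle=\langle x,Lv\rangle,\qquad\langle Gx,Lv\rangle=\langle x,v\rangle. \tag{C.1}$$

Together they say that $(I-O)Gx=Rx$. Since $|Rx|^2=|x|^2-|Ox|^2$, it follows that $|OGx|\le|Ox|$. Therefore

$$Gx=Rx+G'Ox \tag{C.2}$$

for a contraction $G':\mathcal X'\to\mathcal E^\perp$. Let $g$ be the compression of $G'$ to $\mathcal X'$. It is a symmetric contraction, because

$$\langle gOx,Ox'\rangle=\langle Gx,x'\rangle-\langle Rx,x'\rangle. \tag{C.3}$$

*Step 2: the smallest admissible compression.* For $y\in\mathcal X'$ put

$$\langle g_\circ y,y\rangle=\sup\{-\langle Rx,x\rangle:x\in\mathcal X,\ Ox=y\}. \tag{C.4}$$

By (C.3) and positivity of $G$, the supremum is at most $\langle gy,y\rangle$. It is in particular finite, as $L\in\mathcal F(L)$. A finite partial supremum of a quadratic form is a quadratic form, given by a generalised Schur complement. So (C.4) defines a symmetric operator $g_\circ$ on $\mathcal X'$, and $g_\circ\preceq g$ for every $G\in\mathcal F(L)$.

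We claim that $g_\circ\succeq0$. Since $V\subseteq\mathcal X\cap\mathcal E$, every fibre in (C.4) contains some $x\perp V$. Let $a$ be the compression of $L$ to $V$, so that $0\preceq a\preceq I$. The vector $e=(I-O)x$ lies in $\mathcal E$ and is orthogonal to $V$. It thus has the form $e=Lv-av$ with $v\in V$. Then $Re=v-Lav$, and

$$\langle Rx,x\rangle=\langle Re,e\rangle=-\langle Lav,Lv\rangle+\langle Lav,av\rangle=-\langle(a-a^3)v,v\rangle\le0.$$

This proves the claim. We now have

$$0\preceq g_\circ\preceq g\preceq I\qquad\text{for every }G\in\mathcal F(L). \tag{C.5}$$

Define $L^\circ x=Rx+g_\circ Ox$. The two terms are orthogonal, so $L^\circ$ is a contraction. It is symmetric on $\mathcal X$, positive by (C.4), and equal to $L$ on $V$. Thus $L^\circ\in\mathcal F(L)$. Taking $G=L$ in (C.3) and (C.5) gives (i).

*Step 3: the rank.* Let $x\in\mathcal X\cap\mathcal E^\perp$, so that $Rx=0$ and $Ox=x$. The fibre over $x$ consists of the vectors $x+u$ with $u\in\mathcal X\cap\mathcal E$. For such $u$, (C.2) gives $Ru=Lu$, whence

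$$-\langle R(x+u),x+u\rangle=-\langle Lu,u\rangle\le0.$$

As $g_\circ\succeq0$, this forces $g_\circ x=0$, and so $L^\circ x=0$. The subspace $\mathcal X\cap\mathcal E^\perp$ has codimension at most $2r$ in $\mathcal X$, which proves (ii).

*Step 4: the inner product.* Let $e_1,\dots,e_p$ be the standard basis of $\mathcal X$. Put $J=\sum_i(Oe_i)(Oe_i)^T$, regarded as an operator on $\mathcal X'$. Then $0\preceq J\preceq I$. By (C.2), with all traces taken on $\mathcal X'$,

$$\begin{aligned}\langle G,L^\circ\rangle&=\sum_i|Re_i|^2+\sum_i\langle gOe_i,g_\circ Oe_i\rangle\\&=p-\operatorname{Tr}J+\operatorname{Tr}(gg_\circ J)\\&=(p-\dim\mathcal X')+\operatorname{Tr}(gg_\circ)+\operatorname{Tr}\big((I-gg_\circ)(I-J)\big).\end{aligned}$$

The first term is at least $r$, because $O$ annihilates $V$. The second is non-negative by (C.5). The third is non-negative because $\|gg_\circ\|_2\le1$ and $I-J\succeq0$. This proves (iii). ∎

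**Proof of (a).** We prove the following statement by downward induction on $r=\dim V(L)$. There are a convex combination $L=\sum_js_jL_j$ of at most $p-r+1$ elements of $\mathcal B$ and a matrix $G\in\mathcal F(L)$ such that

$$\sum_js_j\operatorname{rank}L_j\le2\langle G,L\rangle. \tag{C.6}$$

Since $\|G\|_2\le1$, the right-hand side is at most $2\|L\|_*$, as required.

If $L=L^\circ$, which is automatic when $r=p$, use a single term and $G=L$. Properties (ii) and (iii) give (C.6).

Otherwise consider $L(t)=L^\circ+t(L-L^\circ)$ for $t\ge1$. By (i), it lies in $\mathcal C$. It agrees with $L$ on $V=V(L)$, and by (C.1) it maps $\mathcal X\cap V^\perp$ into $(LV)^\perp$. Its norm on $\mathcal X\cap V^\perp$ is below one at $t=1$ and tends to infinity, so it equals one at some $t>1$. For this $t$,

$$L(t)\in\mathcal B,\qquad V(L(t))\supsetneq V,\qquad\mathcal F(L(t))\subseteq\mathcal F(L).$$

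Take the decomposition of $L(t)$ and the matrix $G$ supplied by induction, and substitute into $L=(1-1/t)L^\circ+L(t)/t$. By (ii) and (iii), the mean rank is at most

$$\Big(1-\frac1t\Big)2r+\frac2t\langle G,L(t)\rangle\le2\Big(1-\frac1t\Big)\langle G,L^\circ\rangle+\frac2t\langle G,L(t)\rangle=2\langle G,L\rangle.$$

This completes the induction. ∎

Part (b) was proved in Section 5.1.

**Proof of (c).** We use Corollary 1.5 of Marcus, Spielman and Srivastava (2015). Suppose $\sum_lx_lx_l^T=I$ and $|x_l|^2\le\delta$ for all $l$. Then, for every integer $k\ge1$, the vectors can be partitioned into $k$ classes, each with $\|\sum x_lx_l^T\|_2\le(k^{-1/2}+\delta^{1/2})^2$. Adding short vectors extends this to $\sum_lx_lx_l^T\preceq I$.

Assume $L\neq0$ and put $\omega=(1-\sqrt t)^2/k$. Split each weight $w_i$ of Lemma 1 into at most $w_i/\omega+1$ parts of size at most $\omega$. Apply the corollary to the resulting expansion of $T/t$, with $\delta=\omega/t$. We obtain $T=T_1+\dots+T_k$, where each $T_j$ is a non-negative combination of the $u_iu_i^T$ and

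$$\|T_j\|_2\le(\sqrt t+\sqrt{k\omega})^2/k=1/k.$$

The matrices $kQT_j$ lie in $\mathcal B$ and have average $L$. Their mean rank is at most

$$\frac{\|L\|_*/\omega+h}{k}=\frac{\|L\|_*}{(1-\sqrt t)^2}+\frac hk.$$

Let $k\to\infty$. ∎

### D. Proof of Theorem 3

Let $\mathcal G$ have $N$ vertices and adjacency matrix $W$. Set

$$K=I+\frac{W}{2N},\qquad\theta_i=\frac{i}{2N}.$$

Then $I/2\preceq K\preceq3I/2$, and $K-DKD\succ0$ by diagonal dominance. Define $Q$ by (B.2). The non-orthogonality graph of the $u_i$ is $\mathcal G$.

**(a)** Take the $u_i$ and $b_i$ in $\mathbb R^N$. By Lemma 2, the hyperplane $s=\langle Q,L\rangle$ supports the epigraph of $\rho$. It cuts out the face $\{(L(w),\sum_iw_i):w\in\operatorname{STAB}(\mathcal G)\}$.

**(b)** Lee, Raghavendra and Steurer (2015) prove the following for some $c>0$. For all large $N$, there is a graph on $N$ vertices whose stable set polytope is not a linear image of any spectrahedron of order less than $2^{N^c}$. Intersecting with a hyperplane does not increase the order of a representation, so (a) gives the claim.

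**(c)** We reduce from 3-colourability. Given a graph $\mathcal G_0$ on $n$ vertices, let $\mathcal G$ be its Cartesian product with a triangle, so that $N=3n$. Let $\alpha$ be the largest size of a stable set of $\mathcal G$. If $\mathcal G_0$ is 3-colourable, the three cyclic shifts of a colouring partition $\mathcal G$ into stable sets, so $\mathbf 1/3\in\operatorname{STAB}(\mathcal G)$. If it is not, then $\alpha\le n-1$.

The vectors $u_i$ and $b_i$ can be chosen rational in polynomial time, with $p\ge N$ and $m$ both polynomial in $N$. To do so, take a rational $LDL^T$ factorisation of each Gram matrix. Write each pivot $x/y$ as $xy/y^2$, expand $xy$ in binary, and use that each power of two is a sum of at most two squares.

The instance is $L=L(\mathbf 1/3)$. It is rational, with $\|L\|_2\le1/2$ and $\|L\|_*=\langle Q,L\rangle=n$. In the colourable case, Lemma 2 gives $\rho(L)=n$.

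For the other case we make Lemma 2 quantitative. Let $G\in\mathcal B$ have rank $k$, and suppose that

$$\eta=k-\langle Q,G\rangle<\eta_0=10^{-4}N^{-4}.$$

Let $v$ be one of the basis vectors in (B.1), with $G_Xv=av$. Then $|Qv-Gv|^2\le2\eta$ and $|Qv|\ge1-\eta$. Write $v=\sum_ic_iu_i+v^\perp$ with $v^\perp\perp\mathcal U$. The second bound gives $|v^\perp|^2\le2\eta$. The first, restricted to the top block and projected on $\mathcal U$, gives

$$\sum_ic_i^2(\theta_i-a)^2\le4\eta.$$

Let $\theta_{i_0}$ be closest to $a$. Every other $\theta_i$ is at distance at least $1/(4N)$ from $a$, so $\sum_{i\ne i_0}c_i^2\le64N^2\eta$. Hence $|v-c_{i_0}u_{i_0}|\le10N\sqrt\eta$, and $v$ is within $20N\sqrt\eta$ of $u_{i_0}$ or $-u_{i_0}$.

Two different basis vectors are orthogonal. Their indices $i,j$ therefore satisfy $|K_{ij}|\le40N\sqrt\eta<1/(2N)$, so they are distinct and non-adjacent. Thus $k\le\alpha$.

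It follows that every $G\in\mathcal B$ satisfies

$$\operatorname{rank}G\ge\langle Q,G\rangle+\frac{\eta_0}{N}\big(\langle Q,G\rangle-\alpha\big).$$

Indeed, if $\eta<\eta_0$ the last term is non-positive. If $\eta\ge\eta_0$, it is at most $\eta_0$, because $\langle Q,G\rangle\le\|Q\|_*=N$.

The right-hand side is affine in $G$, so it is also a lower bound on $\rho$. In the non-colourable case this gives $\rho(L)\ge n+\eta_0/N\ge\|L\|_*+10^{-4}p^{-5}$. ∎

## References

- Anderson, W. N. and Trapp, G. E. (1975). Shorted operators II. *SIAM J. Appl. Math.* 28, 60–71.
- Ayral, T., Cancès, E., Faulstich, F. M., Lin, L. and Negre, A. (2026). A quadratic Grassmann manifold optimization problem arising from quantum embedding methods. arXiv:2603.17080.
- Chandrasekaran, V., Parrilo, P. A. and Willsky, A. S. (2012). Latent variable graphical model selection via convex optimization. *Ann. Statist.* 40, 1935–1967.
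- Chao, H.-H. and Vandenberghe, L. (2017). Semidefinite representations of gauge functions for structured low-rank matrix decomposition. *SIAM J. Optim.* 27.
- Fazel, M. (2002). *Matrix Rank Minimization with Applications*. PhD thesis, Stanford University.
- Frot, B., Jostins, L. and McVean, G. (2015). Graphical model selection for Gaussian conditional random fields in the presence of latent variables. arXiv:1512.06412.
- Krein, M. G. (1947). The theory of self-adjoint extensions of semi-bounded Hermitian transformations and its applications I. *Mat. Sbornik* 20, 431–495.
- Lee, J. R., Raghavendra, P. and Steurer, D. (2015). Lower bounds on the size of semidefinite programming relaxations. *Proc. 47th ACM STOC*, 567–576.
- Li, Y. and Xie, W. (2023). On the partial convexification for low-rank spectral optimization: rank bounds and algorithms. arXiv:2305.07638.
- Lovász, L. (1979). On the Shannon capacity of a graph. *IEEE Trans. Inform. Theory* 25, 1–7.
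- Marcus, A. W., Spielman, D. A. and Srivastava, N. (2015). Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.* 182, 327–350.
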